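\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pnorm}[1]{\|#1\|_\Phi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ws}{w_\star}
\newcommand{\orisk}{\rho^\star_\Phi}
\newcommand{\env}{\bar\phi}
\newcommand{\learn}{\textsc{learn}}
\newcommand{\refine}{\textsc{refine}}

\title{The Label Complexity of Matching the Oracle\\ in Active Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner for linear regression that is told how the residuals are spread over $K$ strata can reach excess loss $\epsilon\rho^\star$ with about $1/\epsilon$ labels, where $\rho^\star$ is the oracle risk of Sabato and Munos. We determine the additional number of labels needed when the learner is told nothing, in the misspecified model, assuming only that the labels have a finite second moment. It is of order $\kappa/\epsilon$, where $\kappa$ is an explicit coefficient of the marginal distribution and the strata. In one dimension $\kappa$ is of order $K$. In high dimension it can vanish, although the variances in the strata cannot be estimated. For Gaussian data in $\reals^d$, equiprobable strata and polynomially small $\epsilon$, the oracle can be matched with leading constant one if and only if $K=o(d/\log d)$. Every non-adaptive learner then needs $K$ times as many labels. The same algorithm learns the stratification itself. For instance, it matches the best decision tree of depth $0.99\log_2 d$ over the signs of the coordinates.
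\end{abstract}

\section{Introduction}

Linear regression asks for a linear function of a point in $\reals^d$ that predicts its label with a small expected squared error. When unlabeled points are plentiful and labels are expensive, an \emph{active} learner chooses which points to label. Without any model for the labels, $m$ of them suffice for an excess loss of order $dL_\star/m$, where $L_\star$ is the loss of the best linear predictor, and this is optimal in the worst case \citep{ChenPrice19}. The learner that achieves this bound selects all its points before seeing a label. It therefore cannot direct its budget to the part of the domain where the errors turn out to be large.

\citet{SabatoMunos14} quantified what is lost in this way. For a partition of the domain into $K$ strata they defined an \emph{oracle risk} $\rho^\star$, such that the best allocation of labels to strata gives the rate $\rho^\star/m$. Their active learner approaches this rate up to a constant factor, and they asked for the best possible rates in this model. Their algorithm needs a known bound on the residuals, and the remainder in their guarantee exceeds the leading term until $m$ is of order at least $d^5K^{5/4}$.\footnote{In their notation $\rho^\star\le b^2\Lambda_D$, so their last remainder term is at least of order $dK^{1/4}\rho^\star m^{-6/5}$.} Some restriction on the noise may appear unavoidable. The best allocation depends on the variances in the strata, and no finite sample gives an upper confidence bound on a variance \citep{BahadurSavage56}.

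In this work we remove the restriction and determine the price of doing so. Let $m(\epsilon)$ be the smallest number of labels that guarantees an expected excess loss of at most $\epsilon\rho^\star$ for \emph{every} square-integrable label distribution. We define an \emph{alignment coefficient} $\kappa(\epsilon)$, which depends only on the marginal distribution and the strata. We prove that for $K\ge2$ and $\eta\in(0,1/2]$,
\begin{equation}\label{eq:intro}
\frac{1-\eta+c_\eta\,\kappa((1+\eta)\epsilon)}{\epsilon}\;\le\; m(\epsilon)\;\le\;\frac{1+\eta+C_\eta\,\kappa((1-\eta)\epsilon)}{\epsilon},
\end{equation}
where $c_\eta,C_\eta>0$ depend only on $\eta$. This holds once $1/\epsilon\ge C_\eta B\log(B+K)$, for a moment parameter $B$ that is at most $d+2$ for Gaussian data. A non-adaptive learner needs about $K/\epsilon$ labels, whatever the marginal is. For Gaussian data $\kappa$ is $K/d$ up to a logarithmic factor, so that adapting to nearly $d$ strata costs a vanishing fraction of the budget. We also obtain the optimal dependence on the confidence, and we extend the upper bound to large families of overlapping strata.

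The reason that dimension helps is as follows. Suppose that a pilot sample misses a set of conditional probability $\tau$ in some stratum. This set may hold almost all of the variance of the stratum. However, the learner does not need to know the variance: it can clip large residuals, and pay only for their effect on the optimal predictor. For this effect to be large, the missed points must be aligned with a common direction. If the directions are well spread, the squared effect is only about $\tau/d$ times the risk of the stratum. A pilot sample that is nearly $d$ times smaller than the main sample is then sufficient.

Active regression with unknown noise levels has been studied under several noise models. \citet{Kanamori03} give asymptotic guarantees for weighted estimators under misspecification. \citet{Chaudhuri15} treat well-specified likelihood models, \citet{Chaudhuri17} assume a parametric form for the variance, and \citet{Fontaine21} consider finitely many design points with sub-Gaussian noise. \citet{Zrnic24} use estimated noise levels for asymptotic inference. For means, allocations have been learned under tail or moment conditions \citep{Carpentier15,Zhao23}, and mixtures of sampling distributions have been learned for bounded losses \citep{Borsos19}. \citet{Aznag26} prove lower bounds for a related multi-group problem in terms of the noise family. The closest earlier work on the role of adaptivity is that of \citet{Heinrich24}, who computes scalar means under mixed norms $L_p(L_u)$. He finds a polynomial gain from adaptivity for $p<2<u$, that is, when more than two moments are controlled in each stratum. The oracle risk corresponds to $p=1$ and $u=2$, and the gain here comes from the dimension. That removing a small mass from a distribution has a dimension-free effect on its mean is a known principle of robust estimation \citep{Steinhardt18,LeeValiant22}. Other techniques that we borrow are credited where they are used.

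\textbf{Outline.} Section~\ref{sec:setting} gives the setting, and Section~\ref{sec:kappa} defines the alignment coefficient. Section~\ref{sec:learn} shows how to learn an allocation from unbounded labels. The active learner and its guarantee, Theorem~\ref{thm:upper}, are in Section~\ref{sec:upper}. The matching lower bound, Theorem~\ref{thm:lower}, is in Section~\ref{sec:lower}. Section~\ref{sec:examples} evaluates the bounds for specific marginals.

\section{Setting and Preliminaries}\label{sec:setting}

A labeled example is a pair $(X,Y)\sim D$ in $\reals^d\times\reals$. Since unlabeled data are free, we treat the marginal $D_X$ as known. We assume that $X\ne0$ almost surely and that $\E[XX^\top]$ is finite and non-singular, and we choose coordinates so that $\E[XX^\top]=I$. The conditional distribution of $Y$ is unknown, and is arbitrary subject to $\E[Y^2]<\infty$. The loss $L(w)=\E[(X^\top w-Y)^2]$ has minimum $L_\star$ at $\ws=\E[XY]$, and $L(w)-L_\star=\norm{w-\ws}^2$. Denote the direction of an example and its scaled residual by
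\[
U=X/\norm{X},\qquad Z_v=\norm{X}(Y-X^\top v).
\]
Then $\E[UZ_v]=\ws-v$ for all $v\in\reals^d$. We write $c,C$ for positive universal constants, which we do not optimize, and we use the conventions $0/0=0$ and $z/0=\infty$ for $z>0$.

A \emph{weight function} is a measurable $\phi:\reals^d\to[0,\infty)$ with $\E[\phi(X)]=1$. We usually omit the argument $X$. Let $D_\phi$ be the distribution with density $\phi$ relative to $D$. One draw from $D_\phi$ costs one label, by rejection sampling. (If $\phi$ is unbounded, first select a level set $\{k\le\phi<k+1\}$ with the appropriate probability.) An \emph{active learner} with $m$ labels runs for at most $m$ rounds. In each round it selects a weight function $\phi$, using its past observations and internal randomness, and receives a draw from $D_\phi$. It then outputs a predictor $\hat w$. It is \emph{non-adaptive} if its selections do not depend on past labels.

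A \emph{dictionary} is a set $\Phi=\{\phi_1,\ldots,\phi_K\}$ of weight functions whose envelope $\env=\max_j\phi_j$ is strictly positive. Its strata are the sets $A_j=\{\phi_j>0\}$. Let $S=\E[\env]$, and let the \emph{overlap} $f$ be the largest number of strata with a point in common. The risk of a weight function and the oracle risk of the dictionary are
\[
\rho(\phi)=\E[Z_{\ws}^2/\phi],\qquad \orisk=\inf_{\phi\in\operatorname{conv}\Phi}\rho(\phi).
\]
For positive $\phi$, importance-weighted least squares on $m$ draws from $D_\phi$ has asymptotic excess loss $\rho(\phi)/m$. We call $\Phi$ a \emph{partition} if $f=1$, in which case $S=K$. The main example is $\phi_j=\one[x\in A_j]/p_j$ with $p_j=\P[X\in A_j]$, and we use these weight functions whenever only the strata are specified. For them,
\[
\orisk=\Big(\sum_j p_j\sqrt{\E[Z_{\ws}^2\mid X\in A_j]}\Big)^2,
\]
which is the oracle risk of \citet{SabatoMunos14}. We call $\Phi$ \emph{flat} if $\phi_j=\env$ on $A_j$ for all $j$. Partitions are flat, and so is any cover of the domain by strata of equal probability.

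A learner is \emph{$\epsilon$-competitive} if $\E[L(\hat w)]-L_\star\le\epsilon\orisk$ for every label distribution with $\E[Y^2]<\infty$. Let $m_\Phi(\epsilon)$ be the smallest number of labels of such a learner.

\section{A Complexity Measure for Active Regression}\label{sec:kappa}

The oracle risk is the square of a norm, of a type familiar from structured sparsity \citep{Micchelli13}. For a real random variable $Z$ that is jointly distributed with $X$, let
\[
\pnorm{Z}^2=\inf_{\phi\in\operatorname{conv}\Phi}\E[Z^2/\phi],
\]
so that $\orisk=\pnorm{Z_{\ws}}^2$. For $a\in[0,\infty)^K$, write $\phi_a=\sum_ja_j\phi_j$ and $|a|=\sum_ja_j$.

\begin{lemma}\label{lem:norm}
The functional $\pnorm{\cdot}$ satisfies the triangle inequality, and:
\begin{enumerate}
\item[(a)] $2\pnorm{Z}=\inf_a\{|a|+\E[Z^2/\phi_a]\}$.
\item[(b)] If $Z_1^2+Z_2^2\le Z^2$, then $\pnorm{Z_1}^2+\pnorm{Z_2}^2\le\pnorm{Z}^2$.
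\item[(c)] $\E[Z^2/\env]\le\pnorm{Z}^2$, and $\E|g(X)Z|\le\pnorm{Z}\max_j\sqrt{\E[\phi_jg^2]}$ for every function $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Optimizing over the scale of $a$ gives (a). The triangle inequality follows from (a) and $(Z_1+Z_2)^2/\phi_{a+a'}\le Z_1^2/\phi_a+Z_2^2/\phi_{a'}$. Part (b) holds because an infimum of sums is at least the sum of the infima. For (c), every $\phi\in\operatorname{conv}\Phi$ satisfies $\phi\le\env$ and $(\E|gZ|)^2\le\E[Z^2/\phi]\,\E[\phi g^2]$.
\end{proof}

Let $B$ be the smallest number that is at least $d$ and satisfies
\begin{equation}\label{eq:B}
\big\|\,\norm{X}X^\top v\,\big\|_\Phi\le\sqrt B\,\norm{v}\qquad\text{for all }v\in\reals^d.
\end{equation}
We assume that $B$ is finite. If the constant $1$ is in $\operatorname{conv}\Phi$, then $B$ is at most the largest eigenvalue of $\E[\norm{X}^2XX^\top]$, which is $d+2$ for Gaussian data. If $\norm{x}^2/d$ is in $\operatorname{conv}\Phi$, then $B=d$. This is the case, for every marginal, when $\Phi$ is a partition with $\phi_j\propto\norm{x}^2\one[x\in A_j]$.

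Call a function $t:\reals^d\to[0,1]$ \emph{$\epsilon$-admissible} if
\begin{equation}\label{eq:adm}
\E\big[\phi_j\,(|u^\top U|-t)_+^2\big]\le\epsilon\qquad\text{for all $j$ and all unit vectors }u.
\end{equation}
Thus $t$ bounds the alignment of the examples in each stratum with any fixed direction, up to an error $\epsilon$. The \emph{alignment coefficient} is
\[
\kappa(\epsilon)=\inf\big\{\E[\env\,t^2]\;:\;t\text{ is $\epsilon$-admissible}\big\}.
\]
This is the value of a convex problem that does not involve the labels. It is non-increasing in $\epsilon$, and $t=1$ shows that $\kappa(\epsilon)\le S$. For each $j$, some coordinate vector $u$ has $\E[\phi_j(u^\top U)^2]\ge1/d$. By Minkowski's inequality, for $\epsilon\le1/(4d)$ every $\epsilon$-admissible $t$ has
\begin{equation}\label{eq:kappamin}
\E[\phi_jt^2]\ge(d^{-1/2}-\sqrt\epsilon)^2\ge1/(4d).
\end{equation}
In particular $\kappa(\epsilon)\ge\epsilon$ in this range.

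Admissibility controls the bias that results from discarding a part $Z$ of the residual. Since $|u^\top U|\le t+(|u^\top U|-t)_+$, Lemma~\ref{lem:norm}(c) gives
\begin{equation}\label{eq:bias}
\norm{\E[UZ]}\le\sup_{\norm{u}=1}\E\big[|u^\top U||Z|\big]\le\E[t|Z|]+\sqrt\epsilon\,\pnorm{Z}.
\end{equation}
The second term is within our error budget even if the discarded part carries all of the risk. It is therefore enough to make a \emph{first} moment small.

\section{Learning the Weights of the Strata}\label{sec:learn}

Fix a function $Z$ of $(X,Y)$ with $r=\pnorm{Z}<\infty$, and a function $M:\reals^d\to(0,\infty)$ with $n=\E[\env M^2]<\infty$. We use one vector $a\in[0,\infty)^K$ both to allocate labels and to clip them. Let $Z^a$ be the value of $Z$ clipped to $[-M\phi_a,M\phi_a]$, and define
\begin{equation}\label{eq:F}
F(a)=|a|+\E\big[(Z^a)^2/\phi_a\big]+2\E\big[M|Z-Z^a|\big],\qquad F_\star=\inf_aF(a).
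\end{equation}
The first two terms will control the variance of our estimator, and the third its bias.

We can write $F$ using the loss of \citet{Huber81} with a scale parameter. For $y,\beta\ge0$, let
\begin{equation}\label{eq:h}
h(y,\beta)=\max_{0\le g\le1}\{2gy-g^2\beta\}=\min_{0\le y'\le y}\{y'^2/\beta+2(y-y')\}.
\end{equation}
Both expressions equal $y^2/\beta$ if $y\le\beta$, and $2y-\beta$ otherwise. The function $h$ is convex, positively homogeneous, and non-increasing in $\beta$. The maximizer $g=\min\{1,y/\beta\}$ satisfies $g^2\beta\le h(y,\beta)\le2y$. We have $F(a)=|a|+\E[h(M|Z|,M^2\phi_a)]$. Hence $F$ is convex, and $F_\star\le2r$ by Lemma~\ref{lem:norm}(a). By homogeneity,
\begin{equation}\label{eq:Fq}
F(a)=|a|+n\,\E_{D_q}[h(y,a^\top b)],\qquad\text{where}\quad q=\frac{\env M^2}{n},\quad y=\frac{|Z|}{\env M},\quad b_j=\frac{\phi_j}{\env}.
\end{equation}
The vector $b$ is in $[0,1]^K$ and has at most $f$ non-zero entries.

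Alg.~\ref{alg:learn} minimizes $F$ by a multiplicative update \citep[cf.][]{Kivinen97}, with an additive term as in online covering \citep{BuchbinderNaor09}. We make this term proportional to the current loss. As a result, the algorithm needs no information on the scale of the labels.

\begin{algorithm}[h]
\caption{$\learn(Z,M,\alpha)$}\label{alg:learn}
\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil n\log(2f/\alpha)/\alpha^2\rceil$;\quad $a^1\leftarrow0$.
\FOR{$s=1$ to $T$}
\STATE Draw an example from $D_q$, and compute its values $y_s$ and $b^s$ as in Eq.~\eqref{eq:Fq}.
\STATE $\beta_s\leftarrow(a^s)^\top b^s$;\quad $g_s\leftarrow\min\{1,y_s/\beta_s\}$;\quad $h_s\leftarrow h(y_s,\beta_s)$.
\STATE $\tilde a^s_j\leftarrow a^s_j(1+\alpha b^s_jg_s^2)+\alpha^2h_s\one[b^s_j>0]/f$ for all $j$.
\STATE $a^{s+1}\leftarrow\tilde a^s/(1+\alpha/n)$.
\ENDFOR
\STATE Return $\bar a=\frac1T\sum_{s=1}^Ta^s$.
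\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:learn}
If $0<\alpha\le1/12$, then $\xi=F(\bar a)-F_\star$ satisfies $\sqrt{\E[\xi^2]}\le22\alpha r$.
\end{lemma}
\begin{proof}
Fix $a^\circ\in[0,\infty)^K$ and let $h^\circ_s=h(y_s,(a^\circ)^\top b^s)$. With sums over $s=1,\ldots,T$, denote
\[
N=\sum_s|a^s|,\qquad H=\sum_sh_s,\qquad H^\circ=\sum_sh^\circ_s,\qquad G=\sum_sg_s^2\beta_s\le H.
\]
We first prove an inequality that holds for every sample. The update gives $(1+\alpha/n)|a^{s+1}|\le|a^s|+\alpha g_s^2\beta_s+\alpha^2h_s$. Summing, and using $a^1=0$,
\begin{equation}\label{eq:mass}
|a^{T+1}|\le\alpha(G+\alpha H-N/n).
\end{equation}
In what follows $j$ ranges over the indices with $a^\circ_j>0$. Let $\omega_{sj}=\min\{b^s_jg_s^2,\,2h_s/a^\circ_j\}\in[0,1]$. By Eq.~\eqref{eq:h}, $h^\circ_s\ge2g_sy_s-g_s^2(a^\circ)^\top b^s$, and $2g_sy_s=h_s+g_s^2\beta_s\le2h_s$. Since also $h_s^\circ\ge0$,
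\begin{equation}\label{eq:step}
h_s+g_s^2\beta_s-h^\circ_s\le\min\{g_s^2(a^\circ)^\top b^s,\,2h_s\}\le\sum_ja^\circ_j\omega_{sj}.
\end{equation}

Let $\lambda=\alpha/(2f)$, and consider the potential $\Psi(a)=\sum_ja^\circ_j\log(1+a_j/(\lambda a^\circ_j))$. If $b^s_j>0$, then
\[
\tilde a^s_j-a^s_j\ge\alpha\omega_{sj}a^s_j+\frac{\alpha^2a^\circ_j\omega_{sj}}{2f}=\alpha\omega_{sj}(a^s_j+\lambda a^\circ_j).
\]
This also holds if $b^s_j=0$, since then $\omega_{sj}=0$. Therefore
\[
\Psi(\tilde a^s)-\Psi(a^s)\ge\sum_ja^\circ_j\log(1+\alpha\omega_{sj})\ge\frac{\alpha}{1+\alpha}\sum_ja^\circ_j\omega_{sj}.
\]
The division by $1+\alpha/n$ decreases $\Psi$ by at most $\alpha|a^\circ|/n$. In addition, $\Psi(0)=0$ and $\Psi(a)\le|a^\circ|\log(1/\lambda)+|a|$, because $1+x/\lambda\le e^x/\lambda$ for $x\ge0$. We sum over $s$, apply Eqs.~\eqref{eq:mass} and~\eqref{eq:step}, and divide by $\alpha$, to get
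\[
\frac{H+G-H^\circ}{1+\alpha}\le|a^\circ|\Big(\frac Tn+\frac{\log(1/\lambda)}{\alpha}\Big)+G+\alpha H-\frac Nn.
\]
By the choice of $T$, $\log(1/\lambda)/\alpha\le\alpha T/n$. Multiplying by $(1+\alpha)n$ and using $G\le H$ gives $(1-3\alpha)(N+nH)\le(1+3\alpha)(T|a^\circ|+nH^\circ)$. Since $\alpha\le1/12$,
\begin{equation}\label{eq:regret}
(N+nH)/T\le(1+8\alpha)(|a^\circ|+nH^\circ/T).
\end{equation}

Now define
\[
\Delta=\frac1T\sum_sF(a^s)-\frac{N+nH}{T},\qquad \Delta^\circ=|a^\circ|+\frac{nH^\circ}{T}-F(a^\circ).
\]
By Eq.~\eqref{eq:Fq}, each of them is an average of $T$ martingale differences. As $0\le h\le2y$, each difference has second moment at most
\[
4n^2\E_{D_q}[y^2]=4n\E[Z^2/\env]\le4nr^2.
\]
Hence $\E[\Delta^2]$ and $\E[(\Delta^\circ)^2]$ are at most $4nr^2/T\le(2\alpha r)^2$. By convexity and Eq.~\eqref{eq:regret},
\[
0\le\xi\le(1+8\alpha)F(a^\circ)-F_\star+|\Delta|+2|\Delta^\circ|.
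\]
Taking $L_2$ norms and letting $F(a^\circ)$ decrease to $F_\star\le2r$ gives $\sqrt{\E[\xi^2]}\le16\alpha r+6\alpha r$.
\end{proof}

\section{Active Learning without Noise Assumptions}\label{sec:upper}

The basic step of our learner is Alg.~\ref{alg:refine}. Given a predictor $v$, it learns weights for the residual $Z_v$, and uses them to estimate the correction $\E[UZ_v]=\ws-v$. We call it only with $\epsilon\le1/(4d)$. Then $\kappa(\epsilon)>0$, so the function $t$ in the first line exists: take a nearly optimal admissible function, and raise it to at least a small positive constant.

\begin{algorithm}[h]
\caption{$\refine(v,\epsilon,\alpha)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Choose an $\epsilon$-admissible $t>0$ with $\E[\env t^2]\le2\kappa(\epsilon)$, and set $M\leftarrow t/(\alpha\sqrt\epsilon)$.
\STATE $a\leftarrow\learn(Z_v,M,\alpha)$. If $a=0$, return $v$.
\STATE Draw $\lceil1/\epsilon\rceil$ examples from $D_\phi$, where $\phi=\phi_a/|a|$.
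\STATE Return $v$ plus the average of $U\,(Z_v)^a/\phi$ over these examples.
\end{algorithmic}
\end{algorithm}

The full learner, Alg.~\ref{alg:main}, has three stages. The first finds a predictor whose error is bounded by a multiple of the oracle risk. It uses a reweighted form of volume sampling \citep{Derezinski17}, and its $d$ points can be drawn one at a time from their conditional densities. The second stage reduces the error by repeated corrections on fresh samples \citep[cf.][]{Frostig15}, until the residuals of the current predictor can stand in for those of $\ws$. The third stage makes one accurate correction.

\begin{algorithm}[h]
\caption{Active regression without noise assumptions}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dictionary $\Phi$, accuracy $\epsilon$, slack $\eta\in(0,1/2]$.
\ENSURE $\hat w\in\reals^d$.
\STATE $\alpha\leftarrow\eta/120$;\quad $\epsilon_1\leftarrow\alpha^2/(64B)$;\quad $\epsilon_2\leftarrow(1-\eta/4)\epsilon$;\quad $J\leftarrow\lceil\log_2(B+S)\rceil$.
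\STATE Let $\pi(x)=\norm{x}^2/(\env(x)+\norm{x}^2)$. Draw $x_1,\ldots,x_d$ with density proportional to $\det[x_1,\ldots,x_d]^2\prod_i\pi(x_i)$ relative to $D_X^d$, and get their labels $y_1,\ldots,y_d$.
\STATE Let $v_0$ be the solution of $x_i^\top v_0=y_i$, $i=1,\ldots,d$.
\FOR{$k=1$ to $J$}
\STATE $v_k\leftarrow\refine(v_{k-1},\epsilon_1,1/13)$.
\ENDFOR
\STATE $\hat w\leftarrow\refine(v_J,\epsilon_2,\alpha)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ such that the following holds for every marginal and every dictionary. If $\eta\in(0,1/2]$ and $\epsilon\le c\eta^3/(B\log(B+S))$, then Alg.~\ref{alg:main} draws at most
\[
\frac{1+\eta}{\epsilon}+\frac{C\log(2f/\eta)}{\eta^4}\cdot\frac{\kappa((1-\eta)\epsilon)}{\epsilon}
\]
labels, and for every label distribution with $\E[Y^2]<\infty$,
\[
\E[L(\hat w)]-L_\star\le\epsilon\,\orisk.
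\]
\end{theorem}

The guarantee has no additive remainder, and the budget does not depend on any property of the labels. We prove it from two lemmas. The first, whose proof is in Appendix~\ref{ap:init}, concerns the initial predictor.

\begin{lemma}\label{lem:init}
$\E\norm{v_0-\ws}^2\le(S+d)\orisk$.
\end{lemma}

The second concerns one correction. The variance is charged to the part of the residual that is kept, and the bias to the part that is discarded. Lemma~\ref{lem:norm}(b) ensures that nothing is charged twice, which is why the leading constant is one.

\begin{lemma}\label{lem:refine}
Let $\epsilon\le1/(4d)$ and $\alpha\le1/12$. Then $v^+=\refine(v,\epsilon,\alpha)$ satisfies
\[
\sqrt{\E\norm{v^+-\ws}^2}\le(1+13\alpha)\sqrt\epsilon\,\pnorm{Z_v}.
\]
The call to \learn\ uses at most $3\kappa(\epsilon)\log(2f/\alpha)/(\alpha^4\epsilon)$ labels.
\end{lemma}
\begin{proof}
The label bound follows from $n\le2\kappa(\epsilon)/(\alpha^2\epsilon)$ and $\kappa(\epsilon)\ge\epsilon$. Let $Z=Z_v$, and assume that $r=\pnorm{Z}$ is finite. Condition on the output $a$ of \learn, and denote
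\[
Z'=Z^a,\qquad Z''=Z-Z',\qquad \sigma^2=|a|\,\E[Z'^2/\phi_a],\qquad \xi=F(a)-F_\star.
\]
Since $Z'=0$ wherever $\phi_a=0$, each term in the average has mean $\E[UZ']=\ws-v-\E[UZ'']$ and expected squared norm $\sigma^2$. Therefore, also when $a=0$,
\begin{equation}\label{eq:mse}
\E\big[\norm{v^+-\ws}^2\mid a\big]\le\epsilon\sigma^2+\norm{\E[UZ'']}^2.
\end{equation}
To bound the variance, take $y'=M|Z'|$ in Eq.~\eqref{eq:h}. This gives $F(a')\le|a'|+\E[Z'^2/\phi_{a'}]+2\E[M|Z''|]$ for every $a'$. By Lemma~\ref{lem:norm}(a), $F_\star\le2\pnorm{Z'}+2\E[M|Z''|]$. Hence
\[
2\sigma\le|a|+\E[Z'^2/\phi_a]=F_\star+\xi-2\E[M|Z''|]\le2\pnorm{Z'}+\xi.
\]
To bound the bias, apply Eq.~\eqref{eq:bias} with $t=\alpha\sqrt\epsilon M$:
\begin{equation}\label{eq:bias2}
\norm{\E[UZ'']}\le\sqrt\epsilon\,\big(\pnorm{Z''}+\alpha\E[M|Z''|]\big)\le\sqrt\epsilon\,\big(\pnorm{Z''}+\alpha F(a)/2\big).
\end{equation}
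Here $F(a)/2\le r+\xi/2$. As $Z'Z''\ge0$, Lemma~\ref{lem:norm}(b) gives $\pnorm{Z'}^2+\pnorm{Z''}^2\le r^2$. By the triangle inequality in $\reals^2$, the square root of the right-hand side of Eq.~\eqref{eq:mse} is at most
\[
\sqrt\epsilon\,\big(r+\xi/2+\alpha(r+\xi/2)\big)=\sqrt\epsilon\,(1+\alpha)(r+\xi/2).
\]
The claim follows from Lemma~\ref{lem:learn} and $(1+\alpha)(1+11\alpha)\le1+13\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a small enough $c$, the condition on $\epsilon$ implies $8J/\epsilon_1\le\eta/\epsilon$. In particular $(1-\eta)\epsilon\le\epsilon_2\le\epsilon_1\le1/(4d)$. The number of labels drawn outside of \learn\ is at most
\[
d+J\lceil1/\epsilon_1\rceil+\lceil1/\epsilon_2\rceil\le4J/\epsilon_1+1/\epsilon_2\le(1+\eta)/\epsilon.
\]
By Lemma~\ref{lem:refine}, the monotonicity of $\kappa$, and $J/\epsilon_1\le1/\epsilon$, the labels drawn by \learn\ are covered by the second term of the budget.

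For the error, assume that $r=\sqrt{\orisk}$ is finite, and let $e_k=\sqrt{B\,\E\norm{v_k-\ws}^2}$. By Eq.~\eqref{eq:B}, $\pnorm{Z_v}\le r+\sqrt B\norm{v-\ws}$ for all $v$. Applying Lemma~\ref{lem:refine} conditionally on $v_{k-1}$, and then Minkowski's inequality,
\[
e_k\le2\sqrt{B\epsilon_1}\,(r+e_{k-1})=\frac\alpha4(r+e_{k-1}).
\]
By Lemma~\ref{lem:init}, $e_0\le\sqrt{B(S+d)}\,r\le2^Jr$. Since $J\ge1$,
\begin{equation}\label{eq:eJ}
e_J\le\frac\alpha2r+\Big(\frac\alpha4\Big)^Je_0\le\alpha r.
\end{equation}
A final application of Lemma~\ref{lem:refine} gives
\[
\E\norm{\hat w-\ws}^2\le(1+13\alpha)^2(1+\alpha)^2\epsilon_2r^2\le\exp(28\alpha-\eta/4)\,\epsilon r^2\le\epsilon\orisk.\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Both terms in Theorem~\ref{thm:upper} are necessary, and for partitions they must be paid in addition to each other. This holds for each marginal separately. The proofs also apply to pool-based learners with an arbitrarily large pool. They use only that labels are drawn afresh, and that the law of each queried point is absolutely continuous with respect to $D_X$.

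\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1/2]$, $\epsilon\le\eta^2/(250B)$ and $\nu=(B\epsilon)^{1/3}$. Every $\epsilon$-competitive learner with $m$ labels satisfies the following.
\begin{enumerate}
\item[(a)] For every dictionary, $\epsilon m\ge1-6\nu$.
\item[(b)] If $\Phi$ is flat, then $\epsilon m\ge\frac\eta8\,\kappa((1+\eta)\epsilon)$.
\item[(c)] If $\Phi$ is a partition and $K\ge2$, then $\epsilon m\ge1-6\nu+\frac\eta{16}\,\kappa((1+\eta)\epsilon)$.
\item[(d)] If $\Phi$ is a partition and the learner is non-adaptive, then $\epsilon m\ge(1-6\nu)K$.
\end{enumerate}
\end{theorem}

Part (c) and Theorem~\ref{thm:upper} give Eq.~\eqref{eq:intro}. We use two constructions. The first forces the learner to spend about $1/\epsilon$ labels in a prescribed stratum. By a \emph{prior} we mean a random choice of the conditional distribution of $Y$. Let $N_j$ be the number of queried points that fall in $A_j$.

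\begin{lemma}\label{lem:gauss}
For every $j$, $\sigma>0$ and $g\in(0,1)$, there is a prior with $\E[\orisk]\le(1+2\sigma\sqrt B)^2$ and the following property. Conditionally on the run of any learner, $\ws$ is Gaussian, and the trace of its covariance is at least $g/(\sigma^{-2}+N_j)$.
\end{lemma}
\begin{proof}
Let $\varphi(x)=\phi_j(x)\one[\phi_j(x)\le R\norm{x}]$ and $Q=\E[\varphi UU^\top]$. Take $R$ large enough that $(\tr Q)^2=(\E[\varphi])^2\ge g$. Draw $z\sim N(0,\sigma^2Q^+)$, where $Q^+$ is the pseudo-inverse. Given $z$, let the labels be
\[
Y=\frac{\varphi(X)}{\norm{X}}\,(U^\top z+\zeta),\qquad\zeta\sim N(0,1)\text{ independent of }X.
\]
For each $z$, $\E[Y^2]$ is finite, $\ws=Qz$, and $\pnorm{Z_0}^2\le\E[Z_0^2/\phi_j]\le1+z^\top Qz$. Over the prior, $\E[z^\top Qz]\le\sigma^2d$ and $\E\norm{Qz}^2\le\sigma^2$. By Eq.~\eqref{eq:B},
\[
\sqrt{\E[\orisk]}\le\sqrt{1+\sigma^2d}+\sigma\sqrt B\le1+2\sigma\sqrt B.
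\]
The queries depend on $z$ only through earlier labels. The posterior of $z$ is therefore Gaussian on the range of $Q$, with precision $P=Q/\sigma^2+\sum_su_su_s^\top$. The sum is over queries with $\varphi(x_s)>0$, and $u_s$ is the projection of $x_s/\norm{x_s}$ on this range. Thus $\tr P\le\sigma^{-2}+N_j$. The posterior covariance of $\ws$ is $QP^{-1}Q$, and by Cauchy--Schwarz, $(\tr Q)^2\le\tr(QP^{-1}Q)\tr P$.
\end{proof}

The second construction hides rare large labels, as in lower bounds for mean estimation \citep[e.g.,][]{Devroye16}. It turns the query intensity $q$ of a learner into a candidate function $t$. If $t$ is not admissible, then a well-aligned set is under-sampled.

\begin{lemma}\label{lem:spike}
Let $\Phi$ be flat, let $q\ge0$ be $D_X$-integrable, and let $\lambda>0$ and $0<\tau\le\epsilon'$. Suppose that $t=\min\{1,\sqrt{\lambda q/\env}\}$ is not $\epsilon'$-admissible. Then there are a set $\Omega$, a probability $p\le\tau/\epsilon'$, and a function $\omega$ that vanishes outside $\Omega$ and has $\omega(x)/\norm{x}$ bounded, with the following properties. If $\chi\sim\mathrm{Bernoulli}(p)$ is independent of $X$, $W=\chi\,\omega(X)$ and $\theta=\E[UW]$, then $\theta\ne0$,
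\[
p\,\E[q\,\one[X\in\Omega]]\le\tau/\lambda,\qquad\text{and}\qquad\big\|W-\norm{X}X^\top\theta\big\|_\Phi\le(\tau^{-1/2}+\sqrt B)\norm{\theta}.
\]
\end{lemma}
\begin{proof}
Let $j$ and $u$ violate Eq.~\eqref{eq:adm} at level $\epsilon'$. Define
\[
\Omega=\{x\in A_j:\ |u^\top x|>t(x)\norm{x},\ \ \phi_j(x)\le R\norm{x}\},\qquad\gamma=\E\big[\phi_j(u^\top U)^2\one[X\in\Omega]\big].
\]
For a large enough $R$ we have $\gamma>\epsilon'$. On $\Omega$ we have $t<1$ and $\env=\phi_j$, so $\lambda q=\phi_jt^2\le\phi_j(u^\top U)^2$. Hence $\E[q\,\one[X\in\Omega]]\le\gamma/\lambda$. Set $p=\tau/\gamma$ and $\omega(X)=\phi_j\,u^\top U\,\one[X\in\Omega]$. Then $\norm{\theta}\ge u^\top\theta=\tau$, and
\[
\pnorm{W}^2\le\E[W^2/\phi_j]=\tau\le\norm{\theta}^2/\tau.
\]
The last claim follows from Eq.~\eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $\nu\le1/10$. Fix $j$, and take the prior of Lemma~\ref{lem:gauss} with $g=1-\nu$ and $\sigma^2=\epsilon/\nu$, so that $\sigma\sqrt B=\nu$. Averaging the guarantee of the learner over the prior and using Jensen's inequality,
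\[
\frac{1-\nu}{\nu/\epsilon+\E[N_j]}\le\E\norm{\hat w-\ws}^2\le\epsilon(1+2\nu)^2.
\]
Therefore
\begin{equation}\label{eq:Nj}
\epsilon\,\E[N_j]\ge(1-\nu)(1-4\nu)-\nu\ge1-6\nu.
\end{equation}
This proves (a). For a non-adaptive learner $\E[N_j]$ does not depend on the prior, and summing over $j$ proves (d).

Now let $\Phi$ be flat. Under the same prior, let $q$ be the density, relative to $D_X$, of the measure that assigns to each set the expected number of queries in it. Then $\E[q]\le m$. Let $\lambda=8\epsilon/\eta$ and $\epsilon'=(1+\eta)\epsilon$. We claim that $t=\min\{1,\sqrt{\lambda q/\env}\}$ is $\epsilon'$-admissible.

Suppose that it is not, and apply Lemma~\ref{lem:spike} with $\tau=\epsilon'$. For $s>0$ consider the modified labels $Y+sW/\norm{X}$, with $\chi$ independent of $(X,Y)$. They are square-integrable, their optimal predictor is $\ws+s\theta$, and their oracle risk is at most
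\[
\Big(\sqrt{\orisk}+s\norm{\theta}\big(1/\sqrt{\epsilon'}+\sqrt B\big)\Big)^2.
\]
Here $\ws$ and $\orisk$ refer to the original labels. Run the learner on the original labels, and attach an independent copy of $\chi$ to each query. Let $\mathcal E$ be the event that no query in $\Omega$ has $\chi=1$. By a union bound, $\P[\mathcal E]\ge1-\epsilon'/\lambda\ge1-\eta/4$. On $\mathcal E$, the run on the modified labels is identical to the original run, for every $s$. The guarantee for the modified labels thus implies that the original output $\hat w$ satisfies
\[
\E\big[\norm{\hat w-\ws-s\theta}^2\,\one[\mathcal E]\big]\le\epsilon\,\E\Big[\Big(\sqrt{\orisk}+s\norm{\theta}\big(1/\sqrt{\epsilon'}+\sqrt B\big)\Big)^2\Big].
\]
Divide by $s^2\norm{\theta}^2$ and let $s\to\infty$. By Fatou's lemma, and since $\sqrt{B\epsilon}\le\eta/10$,
\[
1-\frac\eta4\le\Big(\frac1{\sqrt{1+\eta}}+\sqrt{B\epsilon}\Big)^2\le\frac1{1+\eta}+3\sqrt{B\epsilon}\le1-\frac{2\eta}3+\frac{3\eta}{10}.
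\]
This is a contradiction, which proves the claim. It follows that $\kappa(\epsilon')\le\E[\env t^2]\le\lambda m$, which is (b).

For a partition, the constraints on stratum $i$ involve only the values of $t$ on $A_i$. Hence $\kappa(\epsilon')=\sum_i\kappa_i$, where $\kappa_i$ is the infimum of $\E[\phi_it^2]$ under these constraints. The claim gives $\kappa_i\le\lambda\E[N_i]$ for every $i$. Choose $j$ at the outset to minimize $\kappa_j$. Then $\sum_{i\ne j}\E[N_i]\ge\kappa(\epsilon')/(2\lambda)$, and adding Eq.~\eqref{eq:Nj} proves (c).
\end{proof}

The same arguments determine the cost of a guarantee with confidence $1-\delta$. The factor $\log(1/\delta)$ multiplies only the exploration term. The proof is in Appendix~\ref{ap:confidence}.

\begin{theorem}\label{thm:confidence}
There are universal constants $c,C>0$ such that the following holds for $\delta\in(0,1/4]$.
\begin{enumerate}
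\item[(a)] If $\epsilon\le c/(B\log(B+S)\log(1/\delta))$, then there is a learner with $C(1+\kappa(\epsilon)\log(2f)\log(1/\delta))/\epsilon$ labels that, for every label distribution, has $L(\hat w)-L_\star\le C\epsilon\orisk$ with probability at least $1-\delta$.
\item[(b)] If $\Phi$ is flat and $\epsilon\le1/B$, then any learner that, for every label distribution, has $L(\hat w)-L_\star\le c\epsilon\orisk$ with probability at least $1-\delta$ needs at least $c(1+\kappa(\epsilon)\log(1/\delta))/\epsilon$ labels.
\end{enumerate}
\end{theorem}

\section{Improvement over Non-Adaptive Learning}\label{sec:examples}

By Theorem~\ref{thm:lower}(d), passive learning and every other non-adaptive scheme pay a factor of about $K$ relative to the oracle. Whether adaptivity avoids this factor depends on the geometry of the marginal. The next lemma is proved in Appendix~\ref{ap:examples}.

\begin{lemma}\label{lem:examples}
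Let $\epsilon\le1/(4d)$.
\begin{enumerate}
\item[(a)] For every marginal and every partition, $\kappa(\epsilon)\ge cK\min\{1,\frac1d\log\frac1{d\epsilon}\}$.
\item[(b)] If $X$ is standard Gaussian or uniform on $\{-1,1\}^d$, and $\env\le1/p$, then $\kappa(\epsilon)\le\frac{2S}{d}\log\frac4{pd\epsilon}$.
\item[(c)] If $X$ is supported on the coordinate axes, and in particular if $d=1$, then $\kappa(\epsilon)\ge K/4$ for every partition.
\end{enumerate}
\end{lemma}

In case (c) every learner pays a factor of order $K$, so high dimension alone does not suffice. In case (b) the coefficient is essentially as small as (a) allows.

The dictionary can also be used to learn the partition. Let $\Phi_k$ consist of all strata that are obtained by fixing the signs of $k$ coordinates, counting zero as positive. For the marginals in (b), $\env=S=2^k$ and $f=\binom dk$. The convex hull of $\Phi_k$ contains every weight function that is constant on the leaves of a decision tree of depth $k$ over the signs. A learner that competes with $\Phi_k$ thus competes with the oracle for the best such tree, and with mixtures of such trees.

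\begin{corollary}\label{cor:gauss}
Let $X$ be standard Gaussian or uniform on $\{-1,1\}^d$.
\begin{enumerate}
\item[(a)] For a partition into $K\ge2$ equiprobable strata and $\epsilon\le c/(Kd\log(2d))$,
\[
m_\Phi(\epsilon)=\Theta\Big(\frac1\epsilon\Big(1+K\min\Big\{1,\frac1d\log\frac1{d\epsilon}\Big\}\Big)\Big).
\]
\item[(b)] Let $d\to\infty$ and $\epsilon=d^{-\beta}$, for a fixed $\beta>1$. For partitions into $K\ge2$ equiprobable strata, $\epsilon\,m_\Phi(\epsilon)\to1$ if and only if $K=o(d/\log d)$. A non-adaptive learner needs $(1-o(1))K/\epsilon$ labels.
\item[(c)] In the same limit, let $k=\lfloor\gamma\log_2d\rfloor$ for a fixed $\gamma>0$. Then $\epsilon\,m_{\Phi_k}(\epsilon)$ tends to $1$ if $\gamma<1$, and to infinity if $\gamma\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In all cases $B\le d+2$. For (a), use Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\eta=1/2$, together with Lemma~\ref{lem:examples}, $\kappa\le K$, and $4K\le1/(d\epsilon)$.

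In (b) and (c), $\nu\to0$. If $K=o(d/\log d)$ in (b), or $\gamma<1$ in (c), then $\kappa(\epsilon/2)\log(2f)\to0$ by Lemma~\ref{lem:examples}(b). Theorem~\ref{thm:upper} eventually applies for each fixed $\eta$, and with Theorem~\ref{thm:lower}(a) it gives the limit $1$. Conversely, for every partition and large $d$, Lemma~\ref{lem:examples}(a) gives $\kappa(3\epsilon/2)\ge c_\beta K\log(d)/d$ for some $c_\beta>0$. Parts (c) and (d) of Theorem~\ref{thm:lower} then complete (b). Finally, $\Phi_k$ contains a partition into $2^k$ equiprobable strata, and a learner that is $\epsilon$-competitive for $\Phi_k$ is also $\epsilon$-competitive for this partition. If $\gamma\ge1$, its coefficient is at least $c_\beta\log(d)/2$, which completes (c).
\end{proof}

For example, let $X$ be uniform on the cube, and let the labels be linear except for zero-mean noise in one of $K=o(d/\log d)$ equiprobable strata. Then $\orisk=dL_\star/K$. With $m=d^\beta$ labels, our learner has excess loss at most $(1+o(1))dL_\star/(Km)$, compared with the worst-case rate $dL_\star/m$. It does not need to know the noisy stratum, the scale of the noise or anything about its tails.

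\section{Discussion}

For partitions, the alignment coefficient determines the cost of matching the oracle uniformly over all label distributions. A particular distribution can be easier than this. For instance, if the residuals obey a known bound, the guarantee of \citet{SabatoMunos14} is eventually within a constant factor of the oracle rate even when $\kappa$ is large. It would be interesting to interpolate between the two regimes.

Some gaps remain. For flat dictionaries with overlap, our upper and lower bounds differ by a factor $\log(2f)$ in the exploration term, and for other overlapping dictionaries we have no lower bound in terms of $\kappa$. The upper bound starts when $1/\epsilon$ is of order $B\log(B+S)$, while the lower bound starts at order $B$. Lastly, Alg.~\ref{alg:learn} keeps one weight per stratum, which takes quasi-polynomial time for trees of logarithmic depth. We do not know whether Corollary~\ref{cor:gauss}(c) can be achieved in polynomial time.

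\appendix

\section{Proof of Lemma~\ref{lem:init}}\label{ap:init}

\begin{proof}
For i.i.d.\ square-integrable vectors $V_1,\ldots,V_d$ in $\reals^d$, expanding the determinant gives
\[
\E\big[\det[V_1,\ldots,V_d]^2\big]=d!\det\E[V_1V_1^\top].
\]
Let $Q=\E[\pi XX^\top]$, which is positive definite. The normalizing constant of the density in Alg.~\ref{alg:main} is $d!\det Q$.

Let $\varepsilon=Y-X^\top\ws$, and let $X^{(k)}$ be $X$ with its $k$-th coordinate replaced by $\varepsilon$. By Cramer's rule,
\[
(v_0-\ws)_k=\frac{\det[x_1^{(k)},\ldots,x_d^{(k)}]}{\det[x_1,\ldots,x_d]}.
\]
In the second moment, the denominator cancels with the density. Including the singular tuples only increases the integral, so
\[
\E[(v_0-\ws)_k^2]\le\frac{\det\E[\pi X^{(k)}X^{(k)\top}]}{\det Q}\le\frac{\E[\pi\varepsilon^2]\det Q_{-k}}{\det Q}=\E[\pi\varepsilon^2]\,(Q^{-1})_{kk}.
\]
Here $Q_{-k}$ is $Q$ without its $k$-th row and column, and the second step is the Hadamard--Fischer inequality. By Lemma~\ref{lem:norm}(c), $\E[\pi\varepsilon^2]\le\E[Z_{\ws}^2/\env]\le\orisk$. By Cauchy--Schwarz,
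\[
(\tr Q^{-1})^2=\big(\E[X^\top Q^{-1}X]\big)^2\le\E[\pi\norm{Q^{-1}X}^2]\;\E[\norm{X}^2/\pi]=\tr(Q^{-1})\,(S+d).
\]
Thus $\tr Q^{-1}\le S+d$, and summing over $k$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:confidence}}\label{ap:confidence}

We use the following theorem of \citet{LugosiMendelson19}. For every $\delta\in(0,1)$ and $\ell\ge C\log(2/\delta)$, there is an estimator that takes $\ell$ i.i.d.\ copies of a random vector with an unknown finite covariance $\Gamma$, and with probability at least $1-\delta$ has squared distance at most $C(\tr\Gamma+\lambda_{\max}(\Gamma)\log(2/\delta))/\ell$ from the mean. Throughout this appendix $\kappa=\kappa(\epsilon)$.

\begin{proof}[Proof of (a)]
Assume that $\orisk$ is finite. Let $k$ be a multiple of $4$ of order $\log(1/\delta)$, large enough for the following to hold by Hoeffding's inequality. Of $k$ independent events with probability at least $15/16$ each, at least $3k/4$ occur with probability at least $1-\delta/3$.

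First, compute $k$ independent copies of $v_J$ from Alg.~\ref{alg:main} with $\eta=1/2$. By the condition on $\epsilon$, we have $\epsilon\le\epsilon_1$, and the cost is at most $C(1+\kappa\log(2f))/\epsilon$. By Eq.~\eqref{eq:eJ}, each copy is within $\varrho=\frac13\sqrt{\orisk/B}$ of $\ws$ with probability at least $15/16$. Following \citet{HsuSabato14}, let $v$ be the copy that centers the smallest ball containing more than half of the copies. If $3k/4$ copies are within $\varrho$ of $\ws$, this ball has radius at most $2\varrho$ and contains one of them. So with probability at least $1-\delta/3$, $\norm{v-\ws}\le3\varrho$, and hence $r=\pnorm{Z_v}\le2\sqrt{\orisk}$. Condition on such a $v$, and let $Z=Z_v$.

Second, choose $t$ and $M$ as in $\refine(v,\epsilon,1/13)$, and run \learn\ $k$ times independently. This costs at most $Ck\kappa\log(2f)/\epsilon$ labels. Call an output $\bar a$ good if $F(\bar a)\le10r$. By Lemma~\ref{lem:learn}, each is good with probability at least $15/16$, so with probability at least $1-\delta/3$ at least $3k/4$ are good. Let $a$ be $4/k$ times the sum of the $k/2$ outputs with the smallest $|\bar a|$. All of these have $|\bar a|\le10r$, so $|a|\le20r$. At least $k/4$ of them are good, and $a$ dominates the average of $k/4$ good outputs in each coordinate. The function $F(a)-|a|$ is convex and non-increasing in each coordinate. Therefore $F(a)\le30r$. Let $Z'=Z^a$. The bound in Eq.~\eqref{eq:bias2} holds for every $a$, and gives
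\[
\norm{v+\E[UZ']-\ws}\le3\sqrt\epsilon\,r.
\]
If $a=0$, then $Z'=0$ and we return $v$.

Third, let $\phi=\frac12(\phi_a/|a|+\env t^2/\E[\env t^2])$, and let $V=UZ'/\phi$ under $D_\phi$. Its mean is $\E[UZ']$, and
\[
\E_{D_\phi}\norm{V}^2\le2|a|\,\E[Z'^2/\phi_a]\le F(a)^2\le Cr^2.
\]
We have $\phi\ge\env t^2/(4\kappa)$ and $Z'^2\le M^2\phi_a^2\le169\,t^2|a|\,\env\,\phi_a/\epsilon$. For a unit vector $u$, the inequality $(u^\top U)^2\le2t^2+2(|u^\top U|-t)_+^2$ and admissibility give
\[
\E_{D_\phi}[(u^\top V)^2]\le8\kappa\Big(\E[Z'^2/\env]+\frac{169|a|}{\epsilon}\E\big[\phi_a(|u^\top U|-t)_+^2\big]\Big)\le8\kappa(r^2+169|a|^2)\le C\kappa r^2.
\]
Apply the estimator of \citet{LugosiMendelson19} with failure probability $\delta/3$ to $\ell=\lceil(1+\kappa\log(1/\delta))/\epsilon\rceil$ copies of $V$. The condition on $\epsilon$ ensures that $\ell$ is large enough. The squared error of the estimate is at most $C\epsilon r^2$, and we return its sum with $v$.
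\end{proof}

\begin{proof}[Proof of (b)]
Let the learner have $m$ labels, and take $c\le10^{-4}$. We prove that $m>1/\epsilon$ and that $m\ge\kappa\log(1/\delta)/(12\epsilon)$.

Suppose that $m\le1/\epsilon$, and take the prior of Lemma~\ref{lem:gauss} with $g=1/2$ and $\sigma^2=\epsilon$. Then $\E[\orisk]\le9$, so $\orisk\le36$ with probability at least $3/4$. Conditionally on the run, $\hat w-\ws$ is Gaussian, and the eigenvalues $\lambda_i$ of its covariance sum to at least $\epsilon/4$. For $x=\epsilon/256$, and whatever the conditional mean is,
\[
\P[\norm{\hat w-\ws}^2\le x]\le e\,\E\big[e^{-\norm{\hat w-\ws}^2/x}\big]\le e\prod_i(1+2\lambda_i/x)^{-1/2}\le\frac{e}{\sqrt{128}}<\frac14.
\]
Hence the excess loss is larger than $\epsilon\orisk/(36\cdot256)$ with probability at least $1/2$. This is a contradiction.

Next, run the learner on the labels $Y=0$, and let $q$ be its query intensity, as in the proof of Theorem~\ref{thm:lower}. Here $\orisk=0$, so $\hat w=0$ with probability at least $3/4$. Let $\lambda=12\epsilon/\log(1/\delta)$, and suppose that $t=\min\{1,\sqrt{\lambda q/\env}\}$ is not $\epsilon$-admissible. Apply Lemma~\ref{lem:spike} with $\epsilon'=\epsilon$ and $\tau=\epsilon/2$, so that $p\le1/2$. For the labels $W/\norm{X}$ we have $\ws=\theta$ and $\epsilon\orisk\le(\sqrt2+1)^2\norm{\theta}^2$. The output $0$ is therefore a failure for these labels.

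Let $N_\Omega$ be the number of queries in $\Omega$ in the run on $Y=0$. Then $\E[pN_\Omega]\le\epsilon/(2\lambda)$. With probability at least $1/2$, this run has both $\hat w=0$ and $pN_\Omega\le2\epsilon/\lambda$. Given such a run, the run on $W/\norm{X}$ coincides with it with probability at least
\[
(1-p)^{N_\Omega}\ge e^{-2pN_\Omega}\ge e^{-4\epsilon/\lambda}=\delta^{1/3}.
\]
The learner thus fails with probability at least $\delta^{1/3}/2>\delta$, again a contradiction. So $t$ is $\epsilon$-admissible, and $\kappa\le\lambda m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:examples}}\label{ap:examples}

\begin{proof}
(a) Let $t$ be $\epsilon$-admissible, fix $j$, and let $\tau=\sqrt{\E[\phi_jt^2]}$. For $u$ uniform on the unit sphere, let $\psi(s)=\E[(|u_1|-s)_+^2]$. This function is convex and non-increasing. Averaging Eq.~\eqref{eq:adm} over $u$ and using Jensen's inequality,
\[
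\psi(\tau)\le\psi(\E[\phi_jt])\le\E[\phi_j\psi(t)]\le\epsilon.
\]
Write $u=g/\norm{g}$ for a standard Gaussian vector $g$. If $s\le1/2$, then $|u_1|\ge s$ whenever $|g_1|\ge2s\sqrt d$ and $\sum_{i>1}g_i^2\le2d$. By Markov's inequality and the bound $\P[|g_1|\ge z]\ge e^{-z^2}/2$, we get $\P[|u_1|\ge s]\ge e^{-4ds^2}/4$. If $\tau\le1/4$, taking $s=\tau+1/(4\sqrt d)$ gives $\psi(\tau)\ge e^{-8d\tau^2}/(128d)$. Therefore
\[
\tau^2\ge\min\Big\{\frac1{16},\ \frac1{8d}\log\frac1{128d\epsilon}\Big\}.
\]
Together with Eq.~\eqref{eq:kappamin}, this gives $\tau^2\ge c\min\{1,\frac1d\log\frac1{d\epsilon}\}$. Sum over $j$.

(b) Both marginals satisfy $\P[|u^\top U|>s]\le2e^{-ds^2/2}$ for every unit vector $u$, by the standard bound for spherical caps and by Hoeffding's inequality, respectively. For a constant $t$,
\[
\E\big[\phi_j(|u^\top U|-t)_+^2\big]\le\frac1p\int_0^\infty4s\,e^{-d(t+s)^2/2}\,ds\le\frac4{pd}\,e^{-dt^2/2}.
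\]
The constant $t$ with $t^2=\min\{1,\frac2d\log\frac4{pd\epsilon}\}$ is therefore $\epsilon$-admissible.

(c) Summing Eq.~\eqref{eq:adm} over the $d$ coordinate vectors gives $\E[\phi_j(1-t)^2]\le d\epsilon\le1/4$. By Minkowski's inequality, $\E[\phi_jt^2]\ge1/4$ for every $j$.
\end{proof}

\end{document}
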